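# EXACT SAMPLE SIZES FOR BANDIT BASED ETHICAL CLINICAL TRIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit based ethical clinical trial (BBECT) allocates patients to a new drug or to the standard of care using UCB1, and draws its conclusion from the allocation counts. For an effect of size $\Delta$, the existing design needs $N\approx 4\log(N)/\Delta^2$ patients and has no proven Type-1 error. We determine the minimum sample size as $\Delta\to0$, with its exact constant, for any fixed Type-1 error and a wide range of Type-2 errors $\beta$. It is the larger of two explicit terms. The first is the size of the static trial, which no adaptive design of fixed size can undercut. The second comes from early starvation of the better arm, and takes over at $\beta\asymp\Delta^8\log(1/\Delta)^{-5/2}$. We also bound both errors in closed form for finite samples. For $\Delta=0.2$ and $\beta=0.1$, the guaranteed size falls from 668 to 127 patients with the algorithm unchanged.

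## 1 INTRODUCTION

Take a stochastic bandit with two arms, the new drug (ND, arm 1) and the standard of care (SOC, arm 2). Successive pulls of arm $k$ return i.i.d. outcomes $X^k_1,X^k_2,\dots\in[0,1]$ with mean $\mu_k$, independently of the other arm. Let $Y^k_s$ be the average of its first $s$ outcomes, and $s^k_t$ its number of pulls in the first $t$ rounds. After one pull of each arm, patient $t+1$ receives the arm that maximizes

$$Y^k_{s^k_t}+\frac{g_t}{\sqrt{s^k_t}},\qquad g_t=\sqrt{\rho\log t},$$

with ties broken by a fair coin. Here $\rho>0$ is fixed, and $\rho=2$ gives UCB1 (Auer et al. 2002).

A trial of size $N$ with *cutoff* $n$ recommends ND if $s^2_N\le n$, and SOC otherwise. The cutoff $\lfloor (N-1)/2\rfloor$ gives the Most Played Arm (MPA) rule. The *Type-1 error* is the supremum of $P(s^2_N\le n)$ over all outcome distributions with $\mu_1\le\mu_2$. The *Type-2 error* is the supremum of $P(s^2_N>n)$ over those with $\mu_1-\mu_2\ge\Delta$.

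Abdulla and Ramprasath (2021) introduced this design as BBECT. Their Theorem 1 controls the Type-2 error of UCB1-MPA when $N\ge 2L_0$, where $L_0=2(1+r_0)^2\log(N)/\Delta^2$. The constant $r_0$ is found numerically and is close to 0 in their examples. They calibrate the Type-1 error by simulation and ask for a closed form.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_p=\Phi^{-1}(1-p)$. Our main result, Theorem 2, shows that the least sample size giving errors $\alpha$ and $\beta$ is $(1+o(1))\max\{N_1,N_2\}$, where

$$N_1=\frac{(z_\alpha+z_\beta)^2}{\Delta^2},\qquad N_2=2\left(\frac{\log(1/\Delta)}{\beta}\sqrt{\frac{\log(1/\beta)}{\pi}}\right)^{1/(2\rho)}.\tag{1}$$

For MPA one sets $z_\alpha=0$. Section 2 proves a finite-sample bound and then this result. Section 3 compares them with earlier guarantees and with static trials.

### 1.1 Literature Survey

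For $\rho>1$, Bubeck et al. (2011) bound the error of MPA by $O(N^{2(1-\rho)})$ once $N$ exceeds a multiple of $\rho\log(N)/\Delta^2$. They also bound its worst-case simple regret by $O(\sqrt{\log(N)/N})$. Audibert et al. (2009) give related polynomial tail bounds. Li et al. (2025) analyse MPA through boundary crossings, for bonuses that depend only on the arm's own count, a class that excludes UCB1.

The typical allocation counts under small gaps are described by Kalvit and Zeevi (2021) and Han et al. (2024). The result closest to our term $N_1$ is the central limit theorem for the counts of Chen and Lu (2025). From it one can deduce the normal approximation behind $N_1$, for fixed $\alpha,\beta$ and a convergent sequence of instances. It gives no finite-sample guarantee and does not cover $\beta\to0$.

The result closest to our term $N_2$ is that of Fan and Glynn (2025); see also Panda and Agrawal (2026). They identify early underperformance of the best arm as the cause of polynomial regret tails, and find tail exponents at a fixed gap. An exponent determines a sample size only up to a factor $N^{o(1)}$. To our knowledge, the logarithmic factors and constant in $N_2$, the transition in (1), and the finite-sample bound are new.

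Our proofs use three classical devices: the reverse martingale of sample means (Serfling 1974; Bardenet and Maillard 2015), mixtures of exponential supermartingales (Robbins and Siegmund 1970), and mixture changes of measure for curved boundaries (Lai and Siegmund 1977).

## 2 ANALYSIS OF BBECT FOR SIGNIFICANCE AND POWER

The usual analysis of UCB1 asks each empirical mean to stay inside its own confidence interval, and this costs a factor $\log N$. We instead condition on the statistic of a static trial, and show that the bandit rarely errs unless that statistic is small or negative.

We use two standard facts. A centred variable $X$ confined to an interval of length $r$ has $Ee^{\ell X}\le e^{\ell^2r^2/8}$ (Hoeffding 1963). A nonnegative supermartingale reaches 1 with probability at most its initial value (Ville's inequality).

### 2.1 A Finite-Sample Bound

Fix $n\ge2$ with $m=N-1-n\ge1$, and put

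$$g=g_n,\qquad \theta=\min_{t\in\{n,N\}}g_t\,(m^{-1/2}-n^{-1/2}),\qquad a_0=\left\lceil (g^{-1}+n^{-1/2})^{-2}\right\rceil .$$

Define

$$D=Y^1_m-Y^2_n+\theta,\qquad A_s=\left\{Y^1_m-Y^1_s\ge D+g\,(s^{-1/2}-m^{-1/2})\right\}.$$

Thus $D$ involves only fixed sample sizes, and $A_m=\{D\le0\}$.

**Lemma 1** We have $\{s^2_N>n\}\subseteq\bigcup_{s=a_0}^mA_s$.

*Proof.* Suppose arm 2 receives its $(n+1)$-th pull in round $t+1\le N$. Then $t=n+s$, where $s=s^1_t\in[1,m]$. The allocation rule and $g\le g_t\le g_N$ give

$$Y^2_n-Y^1_s\ \ge\ g_t(s^{-1/2}-n^{-1/2})\ \ge\ g(s^{-1/2}-m^{-1/2})+\theta .$$

Hence $A_s$ occurs. The left side is at most 1, so $s^{-1/2}\le g^{-1}+n^{-1/2}$ and $s\ge a_0$. □

For an integer $a\ge1$, set

$$\kappa=1+\frac1a,\qquad \gamma=\frac{2g}{\sqrt\kappa},\qquad V=2D\sqrt{\frac m\kappa}.$$

**Lemma 2** Let $1\le a\le b\le m$ and $\gamma\ge3$. Then

$$P\Big(\bigcup_{s=a}^bA_s\ \Big|\ Y^1_m,Y^2_n\Big)\le\int_{\sqrt{a/m}}^{2\gamma\sqrt{b/m}}\gamma\,\phi(\gamma-\ell)\,e^{-\ell V}\,\frac{d\ell}{\ell}.\tag{2}$$

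*Proof.* Let $\mathcal G_s$ be generated by $Y^2_n,Y^1_s,\dots,Y^1_m$. Put $x_s=\sqrt{m/s}$ and $Z_s=2\sqrt{m/\kappa}\,(Y^1_m-Y^1_s)$. Given $\mathcal G_{s+1}$, the difference

$$Y^1_{s+1}-Y^1_s=(X^1_{s+1}-Y^1_{s+1})/s$$

lies in an interval of length $1/s$, and has mean zero by exchangeability. For $s\ge a$ we have $m/(\kappa s^2)\le x_s^2-x_{s+1}^2$. By Hoeffding's lemma, $\exp\{\ell Z_s-\ell^2(x_s^2-1)/2\}$ is therefore a supermartingale as $s$ runs down from $m$ to $a$. Since $V$ is $\mathcal G_m$-measurable, the mixture

$$Q_s=\int_{\sqrt{a/m}}^{2\gamma\sqrt{b/m}}e^{\ell Z_s-\ell^2(x_s^2-1)/2}\,\gamma\,\phi(\gamma-\ell)\,e^{-\ell V}\,\frac{d\ell}{\ell}$$

is also a supermartingale. Its initial value $Q_m$ is the right side of (2).

On $A_s$ we have $Z_s\ge V+\gamma(x_s-1)$. Completing the square shows that the integrand is then at least $\gamma\phi(\gamma-\ell x_s)/\ell$. For $a\le s\le b$, the range of $w=\ell x_s$ contains $[1,2\gamma-1]$. Hence on $A_s$,

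$$Q_s\ge\int_1^{2\gamma-1}\gamma\phi(\gamma-w)\frac{dw}w=\int_{|y|\le\gamma-1}\frac{\gamma^2\phi(y)}{\gamma^2-y^2}\,dy\ge1-2\Phi(1-\gamma)+\frac{0.7}{\gamma^2}\ge1.\tag{3}$$

Here we used $\int_{-2}^2y^2\phi(y)\,dy>0.7$, and that $2\gamma^2\Phi(1-\gamma)$ decreases on $[3,\infty)$ from a value below $0.41$. Ville's inequality gives (2). □

For a real number $\Delta$, define

$$z=\frac{2(\Delta+\theta)}{\sqrt{1/m+1/n}},\qquad \sigma^2=\frac{1+m/n}{\kappa},\qquad u=\frac z\sigma ,$$

and write $\log_+=\max\{\log,0\}$.

**Theorem 1** Take $a=a_0$, and suppose that $m\ge\max\{a,n/a\}$, $\gamma\ge3$ and $z>0$. For all outcome distributions with $\mu_1-\mu_2\ge\Delta$,

$$P(s^2_N>n)\le\Big(1+\frac{0.4}{u}+\gamma\phi(\gamma-u)\Big)e^{-z^2/2}+\gamma\phi(\gamma)\,J,\tag{4}$$

where $J=\log_+(u\sqrt{m/a})$. If $\sigma z\ge4\gamma$, one may instead take $J=1+\log_+(3/(\Delta+\theta))$.

*Proof.* We show that the right side bounds $P(\bigcup_{s=a}^mA_s)$ for *any* integer $a$ meeting the three conditions. Lemma 1 then gives the theorem. Let

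$$H(v)=\int_{\sqrt{a/m}}^\infty\gamma\phi(\gamma-\ell)e^{-\ell v}\frac{d\ell}\ell,\qquad V_+=\max\{V,0\}.$$

By (3), $H(0)\ge1$. Lemma 2 therefore gives

$$P\Big(\bigcup_{s=a}^mA_s\Big)\le E\min\{1,H(V)\}\le EH(V_+).\tag{5}$$

We have $EV\ge\sigma z$, and Hoeffding's lemma gives $Ee^{-\ell V_+}\le e^{-\ell\sigma z+\ell^2\sigma^2/2}$ for $\ell\ge0$.

For $\ell\ge u$, use $Ee^{-\ell V_+}\le Ee^{-uV_+}\le e^{-z^2/2}$ and $\gamma/\ell\le1+(\gamma-\ell)_+/u$. These $\ell$ contribute at most $(1+\phi(0)/u)e^{-z^2/2}$ to $EH(V_+)$, and $\phi(0)<0.4$.

The remaining $\ell$, if there are any, contribute at most $\int_{\sqrt{a/m}}^uf(\ell)\,d\ell/\ell$, where

$$f(\ell)=\gamma\phi(\gamma)\exp\{\ell(\gamma-\sigma z)+(\sigma^2-1)\ell^2/2\}.$$

The condition $m\ge n/a$ means $\sigma\ge1$, so $f$ is convex and $f(\ell)\le f(0)+f(u)\ell/u$ on $[0,u]$. Since $f(0)=\gamma\phi(\gamma)$ and $f(u)=\gamma\phi(\gamma-u)e^{-z^2/2}$, integration gives (4).

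If $\sigma z\ge4\gamma$, then $f(\ell)\le f(0)e^{-\ell\sigma z/4}$ on $[0,u]$. The integral is then at most $f(0)\{1+\log_+(4\sqrt{m/a}/(\sigma z))\}$. Finally, $4\sqrt{m/a}/(\sigma z)=2\sqrt{\kappa/a}/(\Delta+\theta)\le3/(\Delta+\theta)$. □

Since $\{s^2_N\le n\}=\{s^1_N>m\}$, (4) also bounds the **Type-1 error**: exchange the arms, exchange $m$ with $n$, and put $\Delta=0$.

For UCB1-MPA with $N=2n+1$, $n\ge10$ and $\Delta>0$, the conditions always hold. In this case $e^{-z^2/2}=e^{-n\Delta^2}$ is Hoeffding's bound for a static trial with $n$ patients per arm. The last term of (4) is $O(N^{-4}\log^{3/2}N)$.

### 2.2 Matching Upper and Lower Bounds

Put

$$F(N)=\sqrt{\frac{2\rho\log N}{\pi}}\,\Big(\frac N2\Big)^{-2\rho},$$

so that $2g_t\phi(2g_t)\sim F(N)$ whenever $t\sim N/2$. For a real constant $\zeta$, consider cutoffs

$$n=\frac N2-(\zeta+o(1))\frac{N}{\sqrt{8\rho\log N}}.\tag{6}$$

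The mean value theorem gives $\theta\sqrt N\to-\zeta$, and hence

$$z=(1+o(1))\Delta\sqrt N-\zeta+o(1).\tag{7}$$

**Lemma 3** Let $N\to\infty$ with cutoffs (6), and let $\Delta\in[0,1]$ depend on $N$. Let $e_N$ be the supremum of $P(s^2_N>n)$ over $\mu_1-\mu_2\ge\Delta$.

(i) If $\liminf z\ge z_*>0$, then $\limsup e_N\le\Phi(-z_*)$.

(ii) If $z\ge1$ and $\Delta>0$, then for a constant $C=C(\rho,\zeta)$ and all large $N$,

$$e_N\le2e^{-z^2/2}+(1+o(1))F(N)\{\log(1/\Delta)+C\log\log N\}.$$

*Proof.* (i) Take $a=a_0\sim g^2$, so that $\gamma^2\sim4\rho\log N$ and $\sigma\to\sqrt2$. Let $U=V/\sigma$ and $0<\eta<z_*$. Lemma 1 and the first inequality of (5) give

$$P(s^2_N>n)\le P(U\le\eta)+H(\sigma\eta).$$

Splitting the integral at $\ell=\gamma/2$ gives

$$H(\sigma\eta)\le\gamma\phi(\gamma/2)\log(\gamma\sqrt m)+2e^{-\gamma\sigma\eta/2}\to0.$$

We have $EU\ge z$ and $\operatorname{Var}U\le1$, and $U-EU$ is a sum of independent terms of size $O(N^{-1/2})$. Every sequence of instances therefore has a subsequence along which $U-EU$ converges to a centred normal law with variance in $[0,1]$. Hence $\limsup e_N\le\Phi(\eta-z_*)$. Let $\eta\downarrow0$.

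(ii) Let $b=\lceil g^3\rceil$. By Lemma 1 and $A_m=\{D\le0\}$,

$$P(s^2_N>n)\le P\Big(D>0,\ \bigcup_{s=a_0}^bA_s\Big)+P\Big(\bigcup_{s=b}^mA_s\Big).$$

For the first term, use (2) with $a=a_0$. Then $\gamma^2=4g^2-O(1)$ and $e^{-\ell V}\le1$. On the range of integration $\gamma\ell=o(1)$, and this range has $d\ell/\ell$-measure $O(\log\log N)$. The term is thus $O(F(N)\log\log N)$.

For the second term, use the proof of Theorem 1 with $a=b$. Now $\gamma^2=4g^2-o(1)$, so $\gamma\phi(\gamma)\sim F(N)$. Also $\sigma\to\sqrt2$, so $0.4/u\le0.6$. If $u\le0.9\gamma$, then $\gamma\phi(\gamma-u)=o(1)$. Otherwise $z\ge1.2\gamma$ and $\gamma e^{-z^2/2}=o(F(N))$. In both cases the first summand of (4) is at most $2e^{-z^2/2}+o(F(N))$.

It remains to bound $J$. From $z\ge1$ and $\theta=O(N^{-1/2})$ we get $\Delta=O(\Delta+\theta)$. If $\sigma z\ge4\gamma$, the second choice of $J$ is at most $\log(1/\Delta)+O(1)$. Otherwise $u=O(\gamma)$ and $\sqrt m=O(\gamma/\Delta)$, so the first choice is at most $\log(1/\Delta)+O(\log\gamma)$. □

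The next lemma shows that the term $F(N)\log(1/\Delta)$ is attained, constant included, by binary outcomes.

**Lemma 4** Let $\Delta\to0$, with $N\ge c\Delta^{-2}$ for a constant $c>0$ and $\log\log N=o(\log(1/\Delta))$. For Bernoulli arms with $\mu_1=1/2$ and $\mu_2=1/2-\Delta$,

$$P(s^2_N>N/2)\ge(1-o(1))F(N)\log(1/\Delta).$$

*Proof.* Put

$$L=\log N,\quad j_0=\lceil L^2\rceil,\quad j_1=\lfloor(\Delta L)^{-2}\rfloor,\quad T=\lfloor N/2\rfloor+j_1,\quad h=2g_T+2/L .$$

Then $j_0=o(j_1)$, $j_1=o(N)$ and $h\phi(h)\sim F(N)$. The process $W_s=s(1-2Y^1_s)$ is a simple random walk. Let $\tau=\inf\{s\ge j_0:W_s>h\sqrt s\}$, and define the independent events

$$G=\{j_0<\tau\le j_1\},\qquad B=\{Y^2_j+g_{j+j_0}/\sqrt j\ge\mu_2\text{ for all }j\ge1\}.$$

*Starvation.* On $G$ we have $Y^1_\tau+g_T/\sqrt\tau<1/2-1/(L\sqrt\tau)\le\mu_2$. So on $G\cap B$, at any time $t\le T$ with $s^1_t=\tau$, the index of arm 1 is below $\mu_2$ and that of arm 2 is at least $\mu_2$. Hence $s^1_{T+1}\le j_1$, and $s^2_N\ge T+1-j_1>N/2$.

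*Probability of $B$.* Hoeffding's maximal inequality states that $P(\max_{j\le k}j(\mu_2-Y^2_j)\ge x)\le e^{-2x^2/k}$ for $x>0$. Applied on the blocks $2^i\le j<2^{i+1}$, it gives $P(B^c)\le\sum_{i\ge0}(2^i+j_0)^{-\rho}\to0$.

*Probability of $G$.* Under $P_\lambda$, let the steps of $W$ be i.i.d. signs with mean $\tanh\lambda$. Take $I=[2h/\sqrt{j_1},\,1/L]$, for which

$$\Lambda:=\int_I\frac{d\lambda}\lambda=\log(1/\Delta)-O(\log L)\sim\log(1/\Delta).$$

For $\lambda\in I$ and small $\Delta$, we have $E_\lambda W_{j_0}\le2\sqrt{j_0}$ and $E_\lambda W_{j_1}\ge1.5h\sqrt{j_1}$. Chebyshev's inequality gives $P_\lambda(G)\to1$ uniformly on $I$. Changing measure at time $\tau$,

$$(1-o(1))\Lambda=\int_IP_\lambda(G)\frac{d\lambda}\lambda=E\Big[1_G\int_I\frac{e^{\lambda W_\tau}}{(\cosh\lambda)^\tau}\frac{d\lambda}\lambda\Big].\tag{8}$$

On $G$ we have $W_\tau\le h\sqrt\tau+1$. On $I$ we have $\log\cosh\lambda\ge q^2\lambda^2/2$, where $q^2=1-L^{-2}$. Put $h'=h/q$, so that $h'^2=h^2+o(1)$. Substitute $w=q\lambda\sqrt\tau$ and split at $w=h'-\sqrt{h'}$. The inner integral in (8) is then at most

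$$\frac{e^{1/L}}{\phi(h')}\left(\frac1{h'-\sqrt{h'}}+\Lambda\,\phi(\sqrt{h'})\right)=\frac{1+o(1)}{h\phi(h)},$$

because $\Lambda=O(h^2)$. Therefore $P(G)\ge(1-o(1))h\phi(h)\Lambda$. □

The last lemma applies to every design. It uses the classical symmetry between success on one arm and failure on the other.

**Lemma 5** Fix $\alpha\in(0,1/2]$ and $\beta_0<1/2$, and let $\Delta\to0$ with $0<\beta\le\beta_0$. Consider any adaptive, possibly randomized, trial with $N$ patients and Bernoulli outcomes. Suppose it recommends ND with probability at most $\alpha$ at means $(\frac12,\frac12)$, and SOC with probability at most $\beta$ at means $(\frac{1+\Delta}2,\frac{1-\Delta}2)$. Then $N\ge(1-o(1))N_1$.

*Proof.* Let $\xi_t=1$ if patient $t$ succeeds on ND or fails on SOC, and $\xi_t=-1$ otherwise. Whatever the allocation, the $\xi_t$ are i.i.d., with mean 0 in the first instance and mean $\Delta$ in the second. The log-likelihood ratio of the whole trial is $R=\sum_t\log(1+\Delta\xi_t)$, an increasing function of $\sum_t\xi_t$.

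Suppose the claim fails. After adding patients whose outcomes are ignored, we have $v:=\Delta\sqrt N\sim(1-\varepsilon)(z_\alpha+z_\beta)$ along a sequence, for some $\varepsilon\in(0,1)$. We may assume $\beta\to\beta_\infty$.

If $\beta_\infty>0$, the Neyman–Pearson lemma and the central limit theorem give $\beta_\infty\ge\Phi(z_\alpha-\lim v)>\beta_\infty$, a contradiction.

If $\beta_\infty=0$, then $v\to\infty$. In the first instance, $R$ has mean $-(1+o(1))v^2/2$ and variance $(1+o(1))v^2$. By Chebyshev's inequality, with probability at least $1/4$ the trial recommends SOC and $R\ge-(1+o(1))v^2/2$. Hence $\beta\ge\frac14e^{-(1+o(1))v^2/2}$, which contradicts $z_\beta^2\sim2\log(1/\beta)$. □

### 2.3 The Minimum Sample Size

For $\alpha<1/2$, call $N$ *adequate* if some cutoff gives Type-1 error at most $\alpha$ and Type-2 error at most $\beta$. For $\alpha=1/2$, where $z_\alpha=0$, call $N$ adequate if MPA has Type-2 error at most $\beta$.

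**Theorem 2** Fix $\rho>0$, $\alpha\in(0,1/2]$ and $\beta_0,\varepsilon\in(0,1/2)$. Let $\beta=\beta(\Delta)\in(0,\beta_0]$ satisfy $\log\log(1/\beta)=o(\log(1/\Delta))$ as $\Delta\to0$. Put $\bar N=\max\{N_1,N_2\}$, with $N_1,N_2$ as in (1). For all sufficiently small $\Delta$:

(a) Every $N\ge(1+\varepsilon)\bar N$ is adequate, with the cutoff

$$n=\left\lfloor\frac{N-1}2-z_\alpha N\sqrt{\frac{1+\varepsilon}{8\rho\log N}}\right\rfloor .$$

(b) No $N\le(1-\varepsilon)\bar N$ is adequate, even if outcomes are known to be binary.

The condition on $\beta$ admits constants, all powers of $\Delta$, and $\beta=\exp(-\log^p(1/\Delta))$ for every $p>0$.

*Proof.* Let $M=xN_2$, where $x\ge1/2$ and $M\ge c\Delta^{-2}$ for a constant $c>0$. We claim that

$$\frac{F(M)\log(1/\Delta)}\beta=x^{-2\rho}\sqrt{\frac{2\rho\log M}{\log(1/\beta)}}=x^{-2\rho}+o(1).\tag{9}$$

The first equality follows from the definition of $N_2$. For the second, $\log\log(1/\Delta)$ and $\log\log(1/\beta)$ are both $O(\log\log M)$, so $2\rho\log M\sim2\rho\log x+\log(1/\beta)$. Along subsequences where $x$ is bounded, the square root tends to 1. Where $x\to\infty$, it is $O(\sqrt{\log x})$ and both sides tend to 0.

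Note also that $N_1\ge z_{\beta_0}^2\Delta^{-2}$ and $\log\log\bar N=o(\log(1/\Delta))$. Both $F(N)$ and $F(N)\log\log N$ decrease for large $N$.

(a) It suffices to consider sequences with $\Delta\to0$, $N\ge(1+\varepsilon)\bar N$ and $\beta\to\beta_\infty$. The cutoff satisfies (6) with $\zeta=\sqrt{1+\varepsilon}\,z_\alpha$.

Exchanging the arms replaces $\zeta$ by $-\zeta$. For $\alpha<1/2$, Lemma 3(i) with gap 0 therefore bounds the limit superior of the Type-1 error by $\Phi(-\zeta)<\alpha$.

For the Type-2 error, (7) gives $z\ge(\sqrt{1+\varepsilon}-o(1))z_\beta$. If $\beta_\infty>0$, Lemma 3(i) gives

$$\limsup e_N\le\Phi(-\sqrt{1+\varepsilon}\,z_{\beta_\infty})<\beta_\infty .$$

If $\beta_\infty=0$, then $2e^{-z^2/2}=o(\beta)$. Lemma 3(ii), monotonicity, and (9) with $M=(1+\varepsilon)\bar N$ give

$$e_N\le\{(1+\varepsilon)^{-2\rho}+o(1)\}\beta<\beta .$$

(b) Suppose that some $N\le(1-\varepsilon)\bar N$ is adequate for binary outcomes along a sequence $\Delta\to0$. When both means are $1/2$, the law of $s^2_N$ is symmetric about $N/2$. So MPA then recommends ND with probability at most $1/2$, and any cutoff with Type-1 error below $1/2$ has $n<N/2$. In all cases, $n<N/2$ and Lemma 5 applies.

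Thus $N\ge(1-o(1))N_1$, which forces $\bar N=N_2$. Lemma 4, monotonicity, and (9) with $M=(1-\varepsilon)N_2$ show that the Type-2 error is at least $\{(1-\varepsilon)^{-2\rho}-o(1)\}\beta>\beta$. This is a contradiction. □

## 3 BBECT COMPARED TO EARLIER GUARANTEES AND STATIC TRIALS

Table 1 lists sizes $N=2n+1$ at which (4) is below $0.1$ for UCB1-MPA. For example, $\Delta=0.2$ and $n=63$ give $a_0=5$, $\gamma\approx5.26$, $u\approx1.74$ and a bound of about $0.0993$. The last column is $2\lceil\log(10)/\Delta^2\rceil$, the size that Hoeffding's inequality certifies for a static trial selecting the larger sample mean.

Table 1: Sample sizes that guarantee Type-2 error at most 0.1.

| $\Delta$ | Abdulla and Ramprasath (2021) | Theorem 1 | Static trial (Hoeffding) |
|---|---|---|---|
| 0.10 | 3222 | 505 | 462 |
| 0.15 | 1290 | 225 | 206 |
| 0.20 | 668 | 127 | 116 |
| 0.25 | 400 | 83 | 74 |
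| 0.30 | 262 | 59 | 52 |
| 0.40 | 134 | 35 | 30 |
| 0.50 | 80 | 25 | 20 |

None of these columns imposes a significance level, but Theorem 1 can do so. For $\rho=2$, $\Delta=0.1$, $N=3001$ and cutoff $830$, it bounds the Type-1 error by $0.047$ and the Type-2 error by $0.093$. Both errors are thus certified with fewer patients than were previously needed for the Type-2 error alone.

By the central limit theorem and Hoeffding's inequality, a balanced static trial attains errors $\alpha,\beta$ with $(1+o(1))N_1$ patients. Lemma 5 shows that this is optimal. The ratio $N_2/N_1$ tends to 0 if $\beta$ is bounded away from 0. When $\beta\to0$,

$$\Big(\frac{N_2}{N_1}\Big)^{2\rho}\sim\frac{\Delta^{4\rho}\log(1/\Delta)\,\log(1/\beta)^{1/2-2\rho}}{\sqrt\pi\,\beta}.$$

So, in the range of Theorem 2, BBECT has asymptotically optimal size if and only if $\liminf\beta/\beta_c\ge1$, where

$$\beta_c=\pi^{-1/2}(4\rho)^{1/2-2\rho}\,\Delta^{4\rho}\log(1/\Delta)^{3/2-2\rho}.$$

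The analysis also removes the logarithm from the two-armed bound of Bubeck et al. (2011) on simple regret, which is $|\mu_1-\mu_2|$ times the probability of recommending the worse arm.

**Corollary 1** For $\rho>1/4$, the worst-case simple regret of MPA is $(c_*+o(1))/\sqrt N$, where $c_*=\max_{x>0}x\Phi(-x)\approx0.170$. No design has a smaller constant.

*Proof.* Let $\Delta=|\mu_1-\mu_2|$, and pass to a subsequence with $\Delta\sqrt N\to x\in[0,\infty]$. Lemma 3 applies with $\zeta=0$, whichever arm is better. If $x=0$, the regret is trivially $o(N^{-1/2})$. If $0<x<\infty$, part (i) bounds it by $(x\Phi(-x)+o(1))/\sqrt N$. If $x=\infty$, part (ii) makes it $o(N^{-1/2})$, because $2\rho>1/2$.

For the lower bound, take the two Bernoulli instances with means $(\frac{1\pm\Delta}2,\frac{1\mp\Delta}2)$ and $\Delta=x/\sqrt N$. As in Lemma 5, under any design the sign of $\sum_t\xi_t$ minimizes the average of the two error probabilities. That minimum tends to $\Phi(-x)$. □

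The minimax problem over all designs was solved by Schlag (2006). The new point is that UCB1-MPA attains its value asymptotically.

## 4 FUTURE DIRECTIONS

Theorem 2 is asymptotic and its remainders may vanish slowly, so a particular trial should be certified with Theorem 1. For binary outcomes, the first expectation in (5) is a finite sum over two binomial laws, and evaluating it can sharpen (4). We have not determined the exact sample size when $\alpha\to0$, when $\beta$ lies below the range of Theorem 2, or when there are more than two arms.
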